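# One Model, All Horizons: Validating a Component-wise Big-M in Multi-Period Bilevel Optimization Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual mixed-integer reformulation of a linear bilevel problem needs upper bounds, called big-$M$s, on the lower level's dual variables. Kleinert, Labbé, Plein, and Schmidt showed that checking such a bound against all dual vertices of one instance is coNP-complete, and they recommend deriving bounds from the structure of the model instead. We study this task for models that repeat one block of constraints over a horizon $T$. First, we prove that it is undecidable whether a given bound on one dual variable is valid for all $T$, even if all data lie in $\{0,\pm1\}$ and the lower level consists of difference constraints. The same holds for a common bound $\kappa(T+1)$ on all dual variables, and validity may refer either to dual vertices or to bilevel optimal points. Second, we show that common *constant* bounds on the dual vertices are decidable for totally unimodular lower levels with integer costs and nonempty dual polyhedra. In this class, the largest vertex entry is bounded or grows linearly along a sequence of horizons. An algorithm determines which case occurs and computes the best constant.

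## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower. Many applications, such as storage operation or scheduling, are planned over several periods. The modeler then writes down the constraints of one period and chooses the horizon later.

We consider linear problems of this kind,

$$
\begin{aligned}
\min_{x,y}\quad & \sum_{t=0}^T c_t^\top x_t+d_t^\top y_t\\
\text{s.t.}\quad & A_tx_t+B_ty_t\ge a_t\quad\text{for all } t,\\
& y\in\arg\min_{\bar y}\Big\{\sum_{t=0}^T f_t^\top\bar y_t:\ C_tx_t+D_t\bar y_t+E_t\bar y_{t-1}\ge b_t\ \text{ for all } t\Big\},
\end{aligned}\tag{1}
$$

with $E_0=0$ and $\ell$ lower-level constraints per period. The data are rational and depend only on whether $t$ is the first period, the last period, or an *inner* period $0<t<T$. We call this finite collection of data a *model*. It defines one instance for each $T\ge2$. The lower level's dual polyhedron $\Lambda_T$ consists of all $\lambda=(\lambda_0,\dots,\lambda_T)\ge0$ with

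$$
D_t^\top\lambda_t+E_{t+1}^\top\lambda_{t+1}=f_t,\qquad t=0,\dots,T,\tag{2}
$$

where the second term is absent for $t=T$.

The linearization of the Karush–Kuhn–Tucker conditions from [5] imposes upper bounds on the entries of $\lambda$. Following [9], such bounds are *bilevel-correct* if every bilevel optimal point keeps an optimal lower-level dual solution. We call them *vertex-valid* if every vertex of $\Lambda_T$ satisfies them. This is the first proxy of [9], and it implies bilevel-correctness.

Heuristic bounds can fail [14]. Building on [6], Kleinert et al. [9] proved that vertex-validity of a bound on one variable is strongly coNP-complete. Buchheim [2] showed that some bilevel-correct bound, in general exponentially large, can nevertheless be computed in polynomial time. These results concern single instances. A problem-specific bound, which is the remedy proposed in [9], is a statement about all instances of a model. We ask whether such a statement can be checked at all.

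We give two answers. In Section 2, we show that validating a bound on one multiplier for all horizons is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem. This holds although every $\Lambda_T$ is a network flow polyhedron. It extends to common bounds that are linear in $T$. In Section 3, we show where this lower bound stops. For totally unimodular (TU) lower levels with integer costs and nonempty dual polyhedra, the smallest vertex-valid common constant is computable, including the decision whether one exists. Component-wise and common bounds, which are both hard in [9], thus lie on different sides of the decidability boundary.

We are not aware of earlier work on these two questions. Periodic versions of NP-complete problems are typically PSPACE-complete [12]. Reachability in linear time-invariant systems is undecidable for certain nonconvex control sets [3], and so is stability of linear model predictive control [10]. Our reduction adapts the switch that Fortune, Hopcroft, and Wyllie [4] designed for disjoint paths. The idea of charging a simulated counter machine for its errors and repeating its run comes from weighted automata [1]. The separation of small and large quantities in Section 3 is in the spirit of Karp and Miller [8].

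## 2. Undecidability of Bounding the Vertices for All Horizons

Let $j$ index a lower-level constraint of period $0$, and let $\mu_T(j)$ be the largest value of its multiplier at a vertex of $\Lambda_T$. The following problem is the multi-period version of problem CVBVP in [9].

> **Component-wise valid bound for all horizons (CVBAH).**
>
> **Input:** A model, an index $j$, and $M\in\mathbb Q$.
>
> **Question:** Is the bound $M$ on multiplier $j$ vertex-valid for every $T$?

We only need a special class of instances. Take a digraph with integer node demands $f$, where a negative demand is a supply, and a distinguished arc $j$. Let $b$ be the unit vector of $j$, and consider

$$
\begin{aligned}
\min_{x,y}\quad&-f^\top y\\
\text{s.t.}\quad&0\le x\le1,\quad 0\le y\le1,\\
&y\in\arg\min_{\bar y}\{f^\top\bar y:\ x_e+\bar y_v-\bar y_u\ge b_e\text{ for every arc }e=(u,v)\}.
\end{aligned}\tag{3}
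$$

In this section, we index multipliers by arcs. The dual polyhedron is the set of nonnegative flows that meet the demands. Its vertices are the flows whose support is a forest. They are integral, and none of their entries exceeds the total supply.

A *network model* is a model with data in $\{0,\pm1\}$ whose instances have the form (3), up to zero rows and columns that give all periods the same dimensions. The leader in (3) is chosen so that our two notions of validity agree on arc $j$.

**Lemma 1.** *Suppose that a feasible flow exists, and let $\mu$ be the largest value of $\lambda_j$ at a vertex. Then (3) has an optimal point. At every optimal point, all optimal lower-level dual solutions satisfy $\lambda_j\ge\mu$.*

*Proof.* If $(x,y)$ is bilevel feasible, then $f^\top y$ is the maximum of $\lambda_j-x^\top\lambda$ over all feasible flows. This maximum is attained at a vertex, so $f^\top y\le\mu$.

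Let $\lambda^*$ be a vertex with $\lambda^*_j=\mu$. Set $x_e=0$ on its support and $x_e=1$ elsewhere. If $\mu=0$, set $y=0$. Otherwise, delete $j$ from the support forest and let $y$ be the indicator vector of the component containing the head of $j$. All lower-level constraints hold, with equality on the support of $\lambda^*$. Hence $(x,y)$ is bilevel feasible with $f^\top y=\mu$.

At any optimal point, an optimal dual solution therefore satisfies $\lambda_j\ge\lambda_j-x^\top\lambda=\mu$. ∎

We reduce from the halting problem for two-counter machines. Such a machine is a finite digraph of states. Each transition increments a counter, decrements a counter, or tests that a counter is zero. A *run* is a walk from the initial to the final state along which the counters, started at zero, stay nonnegative and pass all tests. The existence of a run is $\Sigma^0_1$-complete [11].

We may assume that no transition enters the initial state or leaves the final state. By letting the machine empty its counters before it stops, we may also assume that every walk between these states begins and ends with tests of both counters.

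Take two copies of the machine and identify the final state of each with the initial state of the other. Let $q^*$ be the initial state of the first copy. Every nonempty walk from $q^*$ to $q^*$ traverses both copies. From this doubled machine, we build a digraph for each horizon in four steps.

**Step 1: Counters.** Period $t$ has a node $\sigma_t$ with supply $1$, a node $\omega_t$ with demand $1$, and nodes $z_{t,0},z_{t,1},z_{t,2}$. We join $z_{t-1,0}$ and $z_{t,0}$ by arcs in both directions. The period also has eight special arcs, called *gates*:

$$
(\sigma_t,z_{t,i})\ \text{ and }\ (z_{t,i},\omega_t)\quad(i=0,1,2),\qquad (z_{t-1,i},z_{t,i})\quad(i=1,2).
$$

The last two gates carry the counters. In period $0$, they have no tail. An operation on counter $i$ prescribes which gates are open:

| Operation | Open gate at $\sigma_t$ | Open gate at $\omega_t$ |
|---|---|---|
| increment | $(\sigma_t,z_{t,i})$ | $(z_{t,0},\omega_t)$ |
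| decrement | $(\sigma_t,z_{t,0})$ | $(z_{t,i},\omega_t)$ |
| test | $(\sigma_t,z_{t,0})$ | $(z_{t,0},\omega_t)$ |

The other gates at $\sigma_t$ and $\omega_t$ are closed. The gate $(z_{t-1,i},z_{t,i})$ is closed exactly if the operation tests counter $i$.

**Step 2: Clauses.** Each period has one Boolean variable per transition, meaning "selected", and one per gate, meaning "closed". The *hard clauses* of period $t$ express the following conditions in conjunctive normal form:

- Exactly one transition is selected in period $t$.
- It starts at the end state of every transition selected in period $t-1$, or at $q^*$ if $t=0$.
- The gates are set as its operation prescribes.

By repeating clauses, we give all periods the same number $\gamma$ of hard clauses. Each period also has one *reward clause*, which says that a transition entering $q^*$ is selected in it.

**Step 3: Switches.** Number the variables $k=1,\dots,N$, period by period. Introduce nodes $r_0,u_0$ and the arc $j=(u_0,r_0)$. For each $k$, add nodes $r_k,u_k,p_k,\bar p_k,g_k,h_k$, the arc $(g_k,h_k)$, and the arcs of the following four paths:

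$$
\begin{array}{lll}
\text{true:}& r_{k-1}\to p_k\to g_k\to r_k,\qquad& u_k\to h_k\to\bar p_k\to u_{k-1},\\
\text{false:}& r_{k-1}\to\bar p_k\to r_k,& u_k\to p_k\to u_{k-1}.
\end{array}\tag{4}
$$

If $k$ belongs to a gate $(v,v')$, replace that gate by the arcs $(v,g_k)$ and $(h_k,v')$. The first arc is omitted if the gate has no tail.

The nodes $p_k$ and $\bar p_k$ represent the positive and the negative literal of $k$. Every clause becomes a node with demand $1$, with an arc from each of its literals and no outgoing arc.

**Step 4: Large demands.** We assign the demands

$$
f_{r_0}=-(\gamma+3)(T+1),\qquad f_{r_N}=f_{u_0}=3(T+1),\qquad f_{u_N}=-4(T+1).
$$

All demands not mentioned are zero. Total supply and total demand both equal $(\gamma+8)(T+1)$. Every supply node has a path to $r_0$, and $r_0$ has a path to every demand node. Thus, a feasible flow exists for every $T$.

To obtain a network model, realize each demand of Step 4 by an attached directed path that has one node with constant demand in each period. Then realize each constant demand by leaves with demand $\pm1$. The flows on all attached arcs are forced, so these arcs do not affect the vertex structure and we disregard them below. Every arc joins nodes of equal or consecutive periods, and all inner periods are alike.

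**Lemma 2.** *Let $P$ be a directed path from $r_0$ to $r_N$ and $Q$ a directed path from $u_N$ to $u_0$. If they are node-disjoint, then for each $k$ they follow the two paths in one row of (4).*

*Proof.* Suppose inductively that $r_{k-1}\in P$ and $u_{k-1}\in Q$. The successor of $r_{k-1}$ on $P$ and the predecessor of $u_{k-1}$ on $Q$ are $p_k$ and $\bar p_k$ in some order. Note that $P$ cannot visit a clause node.

Let $p_k\in P$ and $\bar p_k\in Q$. By disjointness, $P$ continues to $g_k$ and $Q$ comes from $h_k$. The only successors of $g_k$ are $h_k$ and $r_k$, so $P$ continues to $r_k$. The only predecessors of $h_k$ are $g_k$ and $u_k$, so $Q$ comes from $u_k$.

If $\bar p_k\in P$ and $p_k\in Q$, disjointness forces $P$ to continue to $r_k$ and $Q$ to come from $u_k$. ∎

Such a pair of paths defines a truth assignment. The true literals lie on $P$ and the false literals on $Q$.

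**Lemma 3.** *If the machine has a run of length $H$, then $\mu_T(j)\ge\rho$ for $T=2H\rho-1$ and every integer $\rho\ge1$.*

*Proof.* Repeat the run $2\rho$ times. The resulting assignment satisfies all hard clauses and exactly $\rho$ reward clauses. Let $P$ and $Q$ be its paths according to (4).

Send one unit through each open gate at $\sigma_t$ or $\omega_t$. Send the value of counter $i$ before period $t$ through the gate $(z_{t-1,i},z_{t,i})$, and the sum of both values from $z_{t,0}$ back to $z_{t-1,0}$. This meets all demands of Step 1. It uses only open gates, so it avoids $P$ and $Q$.

Send $(\gamma+3)(T+1)+\rho$ units from $r_0$ along $P$, dropping one unit at each satisfied clause. Send $4(T+1)$ units from $u_N$ along $Q$, dropping one unit at each of the $T+1-\rho$ unsatisfied reward clauses. With $\lambda_j=\rho$, we obtain a feasible flow $\lambda$.

Write $\lambda$ as a convex combination of vertices plus a nonnegative circulation. The support of $\lambda$ has no directed cycle through $j$, so the circulation vanishes on $j$. Hence some vertex has value at least $\rho$ on $j$. ∎

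For the converse, we must control all vertices, including those that violate clauses or exchange flow between the counters and the switches.

**Lemma 4.** *If the machine has no run, then $\mu_T(j)=0$ for every $T$.*

*Proof.* Suppose that $\lambda$ is a vertex with $\lambda_j>0$. Its support contains no directed path from $r_0$ to $u_0$, since that would close a cycle with $j$.

*Two disjoint paths.* The nodes reachable from $r_0$ in the support have nonnegative net demand, because no flow leaves them. They exclude $u_0$. If they also excluded $r_N$, their net demand would be at most
$$
-(\gamma+3)(T+1)+(\gamma+2)(T+1)<0.
$$
Similarly, the nodes that reach $u_0$ in the support have nonpositive net demand and exclude $r_0$. If they also excluded $u_N$, their net demand would be at least $3(T+1)-(T+1)>0$.

Thus, the support contains paths $P$ from $r_0$ to $r_N$ and $Q$ from $u_N$ to $u_0$. They are node-disjoint, and no arc from $P$ to $Q$ carries flow. By Lemma 2, they define an assignment. Let it violate $\nu$ hard clauses and satisfy $\rho$ reward clauses.

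*The cost of an error.* Let $S$ consist of the nodes of $P$ and the satisfied clauses. Its net demand is $\rho-\nu$. By (4), every arc leaving $S$ goes from $P$ to $Q$ and therefore carries no flow.

Let $Z$ consist of the nodes of Step 1 and the nodes $g_k,h_k$ of all false variables. Its net demand is zero, so its inflow and outflow have the same value $\eta$. An arc leaving $Z$ either enters $g_k$ for a true $k$, or is one of $(g_k,r_k)$ and $(h_k,\bar p_k)$ for a false $k$. All these arcs enter $S$, and so does $j$. Flow conservation on $S$ yields

$$
\lambda_j+\eta\le\rho-\nu.\tag{5}
$$

Call an arc with positive flow into or out of $Z$ a *leak*. By integrality, there are at most $2\eta$ leaks. Each is incident with $g_k$ or $h_k$ for a unique $k$, and we assign it to the period of $k$.

Consider a period without leaks in which all hard clauses hold. Its closed gates receive and emit no flow, and its open gates pass on exactly what they receive. Read the flow from $z_{t,i}$ into the counter gate of period $t+1$ as the value of counter $i$ after period $t$. This value is zero before period $0$ and after period $T$. By flow conservation, the period executes its selected operation correctly on these nonnegative integers.

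*Every reward is paid for.* Cut the time axis after each period whose reward clause is satisfied, and consider the $\rho$ blocks that end in such a period. If a block violates no hard clause, its transitions form a walk from $q^*$ to $q^*$, which traverses both copies of the machine. Each traversal starts by testing both counters, so a traversal without leaks would be a run. Hence each block contains a violated hard clause or at least two leaks.

It follows that $\rho\le\nu+\eta$. Now (5) gives $\lambda_j\le0$, a contradiction. ∎

We arrive at the main result.

**Theorem 1.** *CVBAH is $\Pi^0_1$-complete, even for network models and any fixed $M\ge0$. It remains undecidable under the promise that*

$$
\mu_T(j)=0\ \text{ for all }T\qquad\text{or}\qquad\limsup_{T\to\infty}\mu_T(j)/T>0.
$$

*The same statements hold if vertex-validity is replaced by bilevel-correctness.*

*Proof.* For a fixed $T$, both notions of validity can be expressed in linear real arithmetic, with complementarity written as a disjunction. They are therefore decidable, and validity for all $T$ is in $\Pi^0_1$.

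If the machine has no run, the bound is vertex-valid, and hence bilevel-correct, for all $T$ by Lemma 4. If it has a run, Lemma 3 gives linear growth along an arithmetic progression. In particular, $\mu_T(j)>M$ for some $T$. By Lemma 1, the bound then cuts off every bilevel optimal point of this instance. ∎

By the promise version, it is also undecidable whether multiplier $j$ has any horizon-independent bound. The reduction separates the case that all vertices survive from the case that, for some $T$, no bilevel optimal point does. It therefore also covers the second proxy of [9], which preserves an optimal dual solution for every upper-level decision. Our instances have a bounded high-point relaxation, but we do not impose the uniqueness and LICQ assumption of [9, Section 3].

The result extends to one big-$M$ for all multipliers if that big-$M$ may depend on the horizon.

**Corollary 1.** *Given a network model and an integer $\kappa$, it is $\Pi^0_1$-complete to decide whether the common bound $\|\lambda\|_\infty\le\kappa(T+1)$ is vertex-valid for all $T$. The same holds for bilevel-correctness.*

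*Proof.* Membership follows as before. For hardness, put $\kappa=\gamma+8$, so that all vertices in the construction satisfy the bound.

Subdivide $j$ into arcs $j=(u_0,v)$ and $j'=(v,r_0)$. Using two further attached paths, add a supply of $\kappa(T+1)$ at $v$ and an equal demand at $r_0$. The attached arcs carry at most $\kappa(T+1)$. The new polyhedron is affinely isomorphic to the old one, with $\lambda_{j'}=\lambda_j+\kappa(T+1)$.

If the machine has no run, all vertices satisfy the common bound by Lemma 4. Otherwise, Lemmas 1 and 3 show that the bound on $j'$ cuts off all bilevel optimal points for some $T$. ∎

A $\Pi^0_1$-complete set is not recursively enumerable. Hence no sound proof system with mechanically checkable proofs can establish all valid bounds of either type.

## 3. Valid Constant Bounds for Totally Unimodular Lower Levels

The bound in Theorem 1 is constant but applies to one multiplier. The bound in Corollary 1 applies to all multipliers but grows with $T$. We now show that undecidability disappears for vertex-valid bounds that are both common and constant. Our setting includes all models constructed in Section 2.

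**Assumption 1.** *For every $T$, the matrix of (2) is TU, its right-hand side is integral, and $\Lambda_T\ne\emptyset$.*

Let $\mu_T$ be the largest entry of a vertex of $\Lambda_T$. Subscripts of multipliers again denote periods, and $D,E,f$ are the data of an inner period. We use the following standard facts [15, 16].

**Observation 1.** *Let $G$ be TU.*

(a) *Every vector in $\ker G$ is a nonnegative combination of $\{0,\pm1\}$-vectors in $\ker G$ that agree with it in sign wherever they are nonzero.*

(b) *For integral $g$, every basic solution of $Gz=g$ is integral and satisfies $\|z\|_\infty\le\|g\|_1$.*

(c) *Let $G=[G_1\ G_2]$ and fix $z$. The system $G_1z+G_2z'=g$, $z'\ge0$, is solvable if and only if $(G_1^\top\pi)^\top z\le g^\top\pi$ for all $\pi$ such that $G_2^\top\pi\ge0$ and both $\pi$ and $G_1^\top\pi$ are $\{0,\pm1\}$-vectors.*

Part (c) is Farkas' lemma combined with (a) for the matrix $[G^\top\ {-I}]$. Part (b) gives $\mu_T=O(T)$.

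A *homogeneous solution on $[s,t]$* is a sequence $(z_s,\dots,z_t)$ that satisfies equations $s,\dots,t-1$ of (2) with right-hand side zero. It is *supported by $\lambda$* if $\operatorname{supp}z_r\subseteq\operatorname{supp}\lambda_r$ for all $r$.

For $\lambda\in\Lambda_T$, let $W_t$ be the space of last blocks $z_t$ of homogeneous solutions on $[0,t]$ supported by $\lambda$. By Observation 1(a), $W_t$ is spanned by $\{0,\pm1\}$-vectors, so only finitely many such spaces exist. Moreover,

$$
W_{t+1}=\{z:\ \operatorname{supp}z\subseteq\operatorname{supp}\lambda_{t+1},\ E_{t+1}^\top z\in D_t^\top W_t\}.\tag{6}
$$

The point $\lambda$ fails to be a vertex exactly if it supports a nonzero kernel vector of (2). Considering the last nonzero block of such a vector shows that

$$
\lambda\text{ is a vertex}\iff W_t\cap\ker D_t^\top=\{0\}\ \text{ for all }t.\tag{7}
$$

Call $(\lambda_t,W_t)$ the *label* of period $t$. By (2), (6), and (7), vertices are characterized by conditions on single labels and on consecutive labels. In particular, if two inner periods $s<t$ of a vertex have equal labels, deleting periods $s+1,\dots,t$ gives a vertex for a shorter horizon.

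**Lemma 5.** *Under Assumption 1, it is decidable whether a given integer $M\ge0$ satisfies $\mu_T\le M$ for all $T$.*

*Proof.* Adjacent vertices $v,v'$ differ by a kernel vector of minimal support. By Observation 1(a), $v'=v+\theta g$ with $\theta>0$ and a $\{0,\pm1\}$-vector $g$. Some positive entry of $v$ vanishes in $v'$, so $\theta\le\|v\|_\infty$ and $\|v'\|_\infty\le2\|v\|_\infty$.

The vertex graph of $\Lambda_T$ is connected. Hence $M$ is valid for all $T$ if and only if every $\Lambda_T$ has a vertex of norm at most $M$ and none has a vertex with norm in $(M,2M]$. Vertices of norm at most $2M$ use finitely many labels. The two conditions are thus a universality test and an emptiness test for finite automata that read $T$ in unary. ∎

It remains to recognize the case in which no $M$ is valid. We will show that it always has a finite certificate. This needs two preparations.

**Observation 2.** *Prescribe supports on an interval of inner periods. Suppose that no nonzero homogeneous solution within these supports vanishes in both end periods. Then each homogeneous solution within these supports has at most $\Gamma:=3^{2\ell}$ distinct entries.*

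Indeed, the solution space has dimension at most $2\ell$ and a basis of $\{0,\pm1\}$-vectors. The hypothesis holds for the supports of any vertex, since a solution vanishing at both ends can be extended by zeros.

Next, let $X_\tau$ be the set of nonnegative blocks of an inner period $\tau$ that extend to a nonnegative solution of equations $0,\dots,\tau-1$. Let $X'_\tau$ be the analogous set for an inner period $T-\tau$ and equations $T-\tau,\dots,T$. Neither set depends on $T$. By Observation 1(c),

$$
X_\tau=\{z\ge0:\ \alpha^\top z\le\beta_\alpha(\tau)\text{ for all }\alpha\in\{0,\pm1\}^\ell\}.
$$

Here, $\beta_\alpha(\tau)\in\mathbb Z\cup\{+\infty\}$ is the minimum of $\sum_{t<\tau}f_t^\top\pi_t$ over $\{0,\pm1\}$-vectors $\pi_0,\dots,\pi_{\tau-1}$ with $D_t\pi_t+E_t\pi_{t-1}\ge0$ for $t<\tau$ and $E\pi_{\tau-1}=\alpha$. The set $X'_\tau$ has a corresponding description with right-hand sides $\beta'_\alpha(\tau)$.

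These functions are minimum weights of walks of prescribed length in finite digraphs. The length–weight pairs of such walks form an effectively semilinear set [13], and so do the pairs of minimum weight for their length [7]. We can therefore compute $\tau_0,q\ge1$ such that, for $\tau\ge\tau_0$, each function is affine or identically $+\infty$ on each residue class modulo $q$.

If one of these affine pieces has negative slope, choose $\tau\in[T-q,T-1]$ in its class. The corresponding inequality gives $\mu_T=\Omega(T)$. In the next two lemmas, we assume that all slopes are nonnegative.

A *pump* consists of a vertex $v$ of some $\Lambda_T$, periods $\tau_0\le s<t\le T-\tau_0$ with $W_s=W_t$ and $\delta:=v_t-v_s\neq0$, and a rational vector $u$. We require that both $w=u$ and $w=u+\delta$ satisfy:

- **(P1)** Some nonnegative homogeneous solution on $[s,t]$ supported by $v$ starts and ends with $w$.
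- **(P2)** $\alpha^\top w\le0$ whenever $\beta_\alpha$ is finite and constant on the class of $s$, or $\beta'_\alpha$ is finite and constant on the class of $T-t$.

The vectors $w$ with these two properties form a convex cone.

**Lemma 6.** *Suppose that Assumption 1 holds and all slopes are nonnegative. If a pump exists, then $\limsup_T\mu_T/T>0$.*

*Proof.* Fix $N\ge2$. The vectors $w_k=Nu+k\delta$, $k=0,\dots,N$, satisfy (P1) and (P2). For $k<N$, add a solution from (P1) for $w_k$ to $(v_s,\dots,v_t)$. This keeps the supports and gives a nonnegative solution of the inner equations that leads from $v_s+w_k$ to $v_t+w_k=v_s+w_{k+1}$. Concatenate these $N$ pieces.

The first block $v_s+w_0$ lies in $X_\tau$ for some $\tau=O(N)$ in the class of $s$. Indeed, the inequalities of slope zero hold by (P2), and those of positive slope hold once $\tau$ exceeds a constant multiple of $N$. Likewise, the last block $v_t+w_{N-1}$ lies in $X'_{\tau'}$ for some $\tau'=O(N)$. The concatenation thus extends to a point $\lambda\in\Lambda_{T'}$ with $N\le T'=O(N)$.

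Observation 2 applies to the concatenated part. To see this, take a homogeneous solution within its supports that starts with zero. By (6) and $W_s=W_t$, each block lies in the space $W_r$ of the corresponding period of $v$. If the solution also ends with zero, a last nonzero block would contradict (7).

Let $\tilde v$ be a vertex of $\Lambda_{T'}$ whose support lies in that of $\lambda$. On the concatenated part, $\lambda-\tilde v$ has at most $\Gamma$ distinct entries. Choose $i$ with $\delta_i\ne0$. The $i$th entries of the blocks $v_s+w_k$, $k<N$, form an arithmetic progression with nonzero integer difference. At least $N/\Gamma$ of them differ from the corresponding entries of $\tilde v$ by the same amount. Hence two entries of $\tilde v\ge0$ differ by at least $N/\Gamma-1$, and $\mu_{T'}\ge N/\Gamma-1$. ∎

**Lemma 7.** *Suppose that Assumption 1 holds and all slopes are nonnegative. If $\sup_T\mu_T=\infty$, then a pump exists.*

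*Proof.* A *window* is an interval within $[\tau_0,T-\tau_0]$ on which a given vertex of some $\Lambda_T$ has pairwise distinct labels. Arbitrarily long windows exist. To obtain them, take vertices with arbitrarily large entries and delete repetitions of inner labels on each side of the largest entry. The remaining horizons are unbounded, because each $\Lambda_T$ has finitely many vertices.

*Separating scales.* Let $\mathcal A=\{-2,\dots,2\}^\ell$. Call $\alpha\in\mathcal A$ *$K$-large* in period $t$ of a vertex $v$ if $|\alpha^\top v_t|>K$. Let $k\ge0$ be the largest integer such that, for all $K$ and $L$, some window of length $L$ has at least $k$ vectors that are $K$-large in each of its periods. The vectors may depend on the period.

By maximality, there are integers $K_0,L_0$ such that every window of length $L_0$ has a period with at most $k$ vectors that are $K_0$-large. Let $R$ be the number of possible spaces $W_t$ multiplied by $(2K_0+3)^{|\mathcal A|}\Gamma^\ell$, and fix $L=(R+1)L_0$. We will take $K\ge K_0$ sufficiently large. Below, "bounded" means bounded independently of $K$.

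Choose a window of length $L$ of a vertex $v$ with at least $k$ vectors that are $K$-large in each period. In at least $R+1$ of its periods, every $\alpha\in\mathcal A$ is either $K$-large or *small*, meaning $|\alpha^\top v_t|\le K_0$.

Let $\xi$ be a basic solution of the equations within the window, restricted to the support of $v$. Then $\|\xi\|_\infty\le L\|f\|_1$, and $v-\xi$ has at most $\Gamma^\ell$ distinct blocks by Observation 2. Hence two of the $R+1$ periods, say $s<t$, agree in all of the following:

- the space $W_s=W_t$;
- the small vectors $\alpha$ and their values $\alpha^\top v_s=\alpha^\top v_t$;
- the signs of $\alpha^\top v_s$ and $\alpha^\top v_t$ for all other $\alpha$;
- the block $v_s-\xi_s=v_t-\xi_t$.

Thus, $\delta=v_t-v_s$ is bounded. It is nonzero because the labels differ.

*Constructing the pump.* Let $U$ be the orthogonal complement of the small vectors, so that $\delta\in U$. Let $u$ be the orthogonal projection of $v_s$ onto $U$. It is rational, and its distance from $v_s$ is bounded in terms of $K_0$ and $\ell$.

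Let $w\in\{u,u+\delta\}$. Since $w\in U$ and $w-v_s$ is bounded, every $\alpha\in\mathcal A$ satisfies, for large $K$,

$$
\alpha^\top w>0\quad\Longrightarrow\quad\alpha^\top v_s>K\ \text{ and }\ \alpha^\top v_t>K.\tag{8}
$$

We have $v_s\in X_s$ and $v_t\in X'_{T-t}$. So (8) gives (P2) once $K$ exceeds the finitely many constant values of the functions $\beta_\alpha$ and $\beta'_\alpha$.

Applying (8) to the unit vectors and their negatives shows that $w\ge0$ and that its support lies in those of $v_s$ and $v_t$. Now apply Observation 1(c) to equations $s,\dots,t-1$. Let $G_1$ consist of the columns of periods $s$ and $t$, and $G_2$ of the support columns in between. For any $\pi$ as in (c), write $G_1^\top\pi=(\alpha,\alpha')$. Since $v$ solves these equations, $\alpha^\top v_s+\alpha'^\top v_t\le L\|f\|_1$. For large $K$, it follows that

$$
(\alpha+\alpha')^\top v_s\le L\|f\|_1+\|\delta\|_1\le K.
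$$

As $\alpha+\alpha'\in\mathcal A$, (8) yields $(\alpha+\alpha')^\top w\le0$. Observation 1(c) with $z=(w,w)$ and $g=0$ now gives (P1). ∎

**Theorem 2.** *Under Assumption 1, either $\sup_T\mu_T<\infty$ or $0<\limsup_T\mu_T/T<\infty$. There is an algorithm that, given a model satisfying Assumption 1, decides which case holds and computes $\sup_T\mu_T$ in the first case.*

*Proof.* We know that $\mu_T=O(T)$, and a negative slope gives the second case. If all slopes are nonnegative, Lemmas 6 and 7 give the dichotomy.

The algorithm first computes the slopes. If none is negative, it alternates between two searches. One tests $M=0,1,2,\dots$ using Lemma 5. The other enumerates candidates $(T,v,s,t,u)$ and checks by linear programming whether they form a pump. Exactly one search succeeds. Since all vertices are integral, the first valid $M$ equals $\sup_T\mu_T$. ∎

## 4. Conclusion

Validating a big-$M$ against the dual vertices of one instance is coNP-complete. Validating a bound on one multiplier, or a common bound linear in the horizon, for all horizons of one model is as hard as the complement of the halting problem. This already holds for difference constraints with data in $\{0,\pm1\}$, and it cannot be strengthened, since an invalid bound always fails at some finite horizon. Some linear bound is easy to write down for these models, but no general procedure can check a proposed one.

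For the totally unimodular models of Assumption 1, the best common constant bound on the dual vertices is computable. We have not determined the complexity of this computation. We also leave open whether bilevel-correctness of a common constant is decidable for network models.
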